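\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mbar}{\overline{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Optimal Variance Reduction for Every Metric at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal covariate adjustment in randomized experiments is understood for additive metrics, and to first order for metrics covered by the Delta Method. This paper removes the restriction on the metric. For an arbitrary square-integrable statistic of the responses, we find the exact minimum variance among all adjustments that preserve its expectation. We then give one resampling algorithm that approaches this minimum for all statistics at once, at the price of a small fraction of spare units. The algorithm treats the statistic as a black box. Every resample has exactly the distribution of a real experiment, so a poor model adds no bias. The guarantee holds in finite samples, and model error enters only through the excess variance it causes for additive metrics. A resampling algorithm with this universal optimality exists if and only if a certain conditional expectation operator is compact.
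\end{abstract}

\section{Framing}
Units $(X,Y(0),Y(1))$ are drawn independently from a population. Each is assigned by an independent coin $W$ with $\Prob(W=1)=\gamma\in(0,1)$, and we record
\[
O=(X,W,Y),\qquad Y=Y(W).
\]
The covariate $X$ and the response $Y$ take values in arbitrary standard Borel spaces. We write $P$ for the law of $O$, and $\|\cdot\|$ for the $L^2$ norm under $P$ or a power of $P$.

A \textbf{metric} is any square-integrable function $M$ of $(W_i,Y_i)_{i\le m}$ that does not depend on the order of the units. It might be a ratio of means, a quantile, a distance between the arms, the largest of many effects, or the output of a program that decides whether to launch a product. We assume no smoothness, and no relation between the metrics used at different sample sizes.

\citet{nk} minimize the exact variance when $M$ is a difference of means. For a smooth function of means with non-zero gradient, they minimize the Delta Method variance instead, and show that one scalar prediction $g(X)$, tailored to the metric, is enough. Our question is how to minimize the exact variance of an arbitrary metric.

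Call a law $Q$ \emph{admissible} if it is the law of $O$ under some population and has a bounded density with respect to $P$. An \textbf{adjustment} of $M$ is a symmetric square-integrable statistic $M'(O_1,\dots,O_m)$ such that
\[
\E_Q M'=\E_Q M\quad\text{for every admissible }Q.
\]
Whatever $M$ is meant to estimate, $M'$ has the same bias, so lower variance means lower mean squared error. The class is generous, since $M'$ may be built with full knowledge of $P$. Symmetry costs nothing, because averaging over orderings cannot increase variance.

Section~\ref{sec:oracle} finds the best adjustment $M^*$, which depends on $P$. The main result, Theorem~\ref{thm:main}, gives a computable estimate $\Mbar$, based on slightly more than $m$ units, such that
\[
\E\Mbar=\E M,\qquad \Var\Mbar\le \Var M^*+\Delta\,\Var M .
\]
The error $\Delta$ is explicit. \textbf{Neither $\Delta$ nor the resampling algorithm depends on the metric.}

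\section{The oracle adjustment}\label{sec:oracle}
Let $h(w)=(w-\gamma)/\sqrt{\gamma(1-\gamma)}$. For $u\in L^2(P)$ define
\begin{align}
\Pi u&=h(W)\,\E[h(W)u\mid X]\notag\\
&=(W-\gamma)\big(\E[u\mid X,W=1]-\E[u\mid X,W=0]\big),\label{eq:Pi}
\end{align}
and put $A=I-\Pi$. The operator $\Pi$ is the orthogonal projection onto functions of the form $h(W)a(X)$. Note that $A1=1$ and $\E Au=\E u$. The tensor power $A^{\otimes m}$ applies $A$ to each of the $m$ arguments of a statistic, and is also an orthogonal projection.

\begin{lemma}\label{lem:null}
A symmetric $Z\in L^2(P^m)$ has mean zero under every admissible law if and only if $A^{\otimes m}Z=0$.
\end{lemma}
\begin{proof}
A bounded density $\varphi$ is admissible exactly when $W$ remains a $\gamma$-coin independent of $X$. This says $\E[h(W)\varphi\mid X]=0$, that is, $A\varphi=\varphi$. So $A^{\otimes m}Z=0$ implies $\E[Z\varphi^{\otimes m}]=0$.

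Conversely, let $u$ be bounded with $Au=u$. For small $c$, the function $1+cu$ is a multiple of an admissible density. The polynomial $c\mapsto\E[Z(1+cu)^{\otimes m}]$ therefore vanishes, and so does its leading coefficient $\E[Zu^{\otimes m}]$. By symmetry and polarization, $Z$ is orthogonal to every product $u_1\otimes\dots\otimes u_m$ of such functions. They are dense in the range of $A$, because $A$ preserves boundedness. Hence $A^{\otimes m}Z=0$.
\end{proof}

Let $H$ be the space of square-integrable functions of $(W,Y)$ with mean zero. Every metric has an orthogonal decomposition \citep{hoeffding48}
\[
M=\E M+\sum_{k=1}^m\ \sum_{i_1<\dots<i_k}f_k(O_{i_1},\dots,O_{i_k}),\qquad f_k\in H^{\otimes k}.
\]
We call the $k$th inner sum the part of degree $k$.

\begin{theorem}\label{thm:oracle}
The statistic $M^*=A^{\otimes m}M$ is an adjustment of $M$, and every adjustment $M'$ satisfies
\[
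\Var M'=\Var M^*+\|M'-M^*\|^2,\qquad
\Var M^*=\sum_{k=1}^m\binom mk\|A^{\otimes k}f_k\|^2 .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:null}, $M'$ is an adjustment if and only if $A^{\otimes m}M'=M^*$. The first identity is then Pythagoras' theorem. Since $A$ fixes constants and preserves means, the kernels of $M^*$ are $A^{\otimes k}f_k$. This gives the second.
\end{proof}

Two observations help to read this result.
\begin{itemize}
\item Let $v(W)=W/\gamma-(1-W)/(1-\gamma)$ and $M=m^{-1}\sum_i v(W_i)Y_i$. By \eqref{eq:Pi}, $M^*$ replaces $Y_i$ by $Y_i-g(X_i)$, where
\[
g(x)=(1-\gamma)\E[Y(1)\mid X=x]+\gamma\E[Y(0)\mid X=x].
\]
This is the optimal $g$ of \citet{nk}.
\item For a general metric, expanding $(I-\Pi)^{\otimes m}$ gives $2^m$ signed terms, which involve the whole conditional law of the response. Thus $M^*$ is a benchmark, and not yet a method.
\end{itemize}
In fact no adjustment can stay close to the benchmark across populations, even when all variables are binary.

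\begin{proposition}\label{prop:nospare}
For every $m\ge2$ there are two laws $P,Q$ and a metric of variance one under both, such that every adjustment exceeds the minimum variance by more than $1/18$ under one of them.
\end{proposition}
\begin{proof}
Take $\gamma=1/2$. Under $P$, let $X$, $h(W)$ and $Y$ be independent uniform signs. Let $Q$ have density $1+h(W)XY/\sqrt m$. The two laws define the same class of adjustments. For $M=\prod_iY_i$, Theorem~\ref{thm:oracle} gives
\[
M^*_P=M,\qquad M^*_Q=\prod_i\big(Y_i-h(W_i)X_i/\sqrt m\big).
\]
The two excess variances of an adjustment $M'$ are $a^2=\E_P(M'-M)^2$ and $b^2=\E_Q(M'-M_Q^*)^2$. We have $\E_Q[MM_Q^*]=(1-1/m)^m\le 1/e$, and the density of $Q^m$ has squared norm $(1+1/m)^m\le e$. Therefore
\[
1-1/e\le\E_Q[M(M-M')]+\E_Q[M(M'-M^*_Q)]\le\sqrt e\,a+b,
\]
which forces $\max(a^2,b^2)>1/18$.
\end{proof}

A few spare units remove this obstruction, as we show next.

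\section{Discrete covariates}
Suppose the experiment has $n=s+r$ units, with $1\le r\le n/4$. Let $L\in\{1,\dots,q\}$ be a function of $X$, called the stratum. Put $p_\ell=\Prob(L=\ell)$ and assume $p_{\min}=\min_\ell p_\ell>0$. Let $\Pi_L$ and $A_L$ be defined like $\Pi$ and $A$, with $L$ in place of $X$.

The idea is to run the experiment again on $s$ units, with new coins. A unit whose assignment changes is replaced by a unit of the same stratum that really received the new assignment. Replacements can run out. We must deal with this without changing the distribution of the result, even on rare events, because a metric may have all its variance on a rare event.

\subsection{Algorithm: replaying the experiment}
\begin{enumerate}
\item Shuffle the units and call them $O_1,\dots,O_n$. The first $s$ positions are the \emph{slots}, and the last $r$ are the \emph{reserve}. Let $r_{\ell,w}$ be the number of reserve units with $(L,W)=(\ell,w)$.
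\item For $i=1,\dots,s$, put $\ell=L_i$ and
\[
d_i=\sum_{j<i:\,L_j=\ell}(W_j^*-W_j).
\]
Call step $i$ \emph{open} if $-r_{\ell,0}<d_i<r_{\ell,1}$. If it is open, let $W_i^*$ be a fresh $\gamma$-coin. Otherwise let $W_i^*=W_i$.
\item For each $(\ell,w)$, fill the slots with $(L_i,W_i^*)=(\ell,w)$ by sampling uniformly, without replacement, from all units with $(L,W)=(\ell,w)$.
\end{enumerate}
In stratum $\ell$ the running difference never leaves $[-r_{\ell,0},r_{\ell,1}]$, so Step 3 always has enough units. We call the output $S=(O_1^*,\dots,O_s^*)$ a \textbf{replay}.

Write $\mathbf W=(W_i)_{i\le s}$ and $\mathbf W^*=(W_i^*)_{i\le s}$. Let $\Lambda$ consist of all $n$ strata and the $r$ assignments in the reserve. Let $\beta$ be the law of $s$ independent $\gamma$-coins.

\begin{lemma}\label{lem:exact}
The following hold whenever the units are iid and $W$ is a $\gamma$-coin independent of $L$.
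\begin{enumerate}
\item[(a)] Given $\Lambda$, the pair $(\mathbf W,\mathbf W^*)$ can also be generated in reverse. Draw $\mathbf W^*$ and $\widetilde{\mathbf W}$ independently from $\beta$. Set $W_i=\widetilde W_i$ at open steps and $W_i=W_i^*$ at the others.
\item[(b)] Given $(\Lambda,\mathbf W,\mathbf W^*)$, the $O_i^*$ are independent with laws $P(\cdot\mid L=L_i,W=W_i^*)$.
\item[(c)] The replay has law $P^s$, and is independent of the strata and assignments in the reserve.
\end{enumerate}
\end{lemma}
\begin{proof}
In both descriptions, whether step $i$ is open is determined by $\Lambda$ and the earlier pairs $(W_j,W_j^*)$. Given these, the new pair consists of two independent coins if the step is open, and of one repeated coin otherwise. This proves (a). The algorithm chooses distinct units and looks only at strata and assignments, which proves (b). By (a), $\mathbf W^*$ has law $\beta$ and is independent of $\Lambda$. Together with (b), this gives (c).
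\end{proof}

\subsection{What averaging over replays removes}
Let $D$ be the unordered data. For $Z\in L^2(P^s)$ define
\[
KZ=\E[Z(S)\mid D].
\]
By Lemma~\ref{lem:exact}, $K$ preserves expectations and $\|KZ\|\le\|Z\|$. The central fact of this paper is that $K$ nearly annihilates everything that an adjustment based on the strata could subtract.

\begin{theorem}\label{thm:kill}
Let $\gamma_*=\min(\gamma,1-\gamma)$ and
\begin{equation}
\varepsilon=7q\exp\Big(-\frac{\gamma_*^2\,p_{\min}\,r^2}{256\,n}\Big).\label{eq:eps}
\end{equation}
Every $Z\in L^2(P^s)$ with $A_L^{\otimes s}Z=0$ satisfies $\|KZ\|\le\varepsilon\|Z\|$.
\end{theorem}
\begin{proof}
We use two inequalities from \citet{hoeffding63}. First, the partial sums of $k$ centered independent coins leave $[-x,x]$ with probability at most $2e^{-2x^2/k}$. Second, a convex function of a sample sum has no larger expectation under sampling without replacement than with replacement.

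Put $\kappa=\gamma_*^2p_{\min}r^2/(128n)$ and $\alpha=2qe^{-\kappa}$. We may assume $\kappa\ge1$, since otherwise $\varepsilon>1$. Let $\|Z\|=1$ and let $F=F(D)$ have norm one. It suffices to show $|\E[FZ(S)]|\le7qe^{-\kappa/2}$.

\medskip\noindent\emph{Step 1: crowded strata.}
Let $\Gamma$ be the event that each stratum $\ell$ has at most $4p_\ell s$ slots. Let $n_\ell$ and $r_\ell$ count stratum $\ell$ in the whole sample and in the reserve. Outside $\Gamma$, some $n_\ell$ exceeds $4p_\ell s\ge3p_\ell n$. Given $D$, the count $r_\ell$ is hypergeometric. So when $n_\ell>3p_\ell n$,
\[
\E[2^{-r_\ell}\mid D]\le\big(1-n_\ell/(2n)\big)^r\le e^{-3p_\ell r/2}.
\]
By Lemma~\ref{lem:exact}(c), $\E[2^{r_\ell}\mid S]=(1+p_\ell)^r\le e^{p_\ell r}$. Cauchy--Schwarz gives
\begin{align}
\E\big[|FZ(S)|\one_{\Gamma^c}\big]
&\le\sum_\ell\Big(\E\big[F^22^{-r_\ell}\one_{\{n_\ell>3p_\ell n\}}\big]\;\E\big[Z(S)^22^{r_\ell}\big]\Big)^{1/2}\notag\\
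&\le qe^{-p_{\min}r/4}\le qe^{-\kappa/2}.\label{eq:step1}
\end{align}

\medskip\noindent\emph{Step 2: unbalanced assignments.}
Let $b_\ell=\gamma_*p_\ell r/2$, and let $E_0$ be the event that some $r_{\ell,w}<b_\ell$. By the Chernoff bound and Lemma~\ref{lem:exact}(c),
\[
\Prob(E_0\mid S)\le2qe^{-\gamma_*p_{\min}r/8}\le\alpha .
\]
For $\mathbf w\in\{0,1\}^s$ define
\[
\psi_i(\mathbf w)=\max_\ell\frac1{b_\ell}\Big|\sum_{j\le i:\,L_j=\ell}(w_j-\gamma)\Big|,\qquad
\psi=\max_{i\le s}\psi_i .
\]
Let $\tau(\mathbf w)$ be the first $i$ with $\psi_i(\mathbf w)>1/4$, or $\infty$ if there is none. Since $b_\ell^2/(32p_\ell s)\ge\kappa$, the maximal inequality gives
\begin{equation}
\beta(\psi>1/4)\le\alpha\quad\text{on }\Gamma.\label{eq:tube}
\end{equation}
We distinguish which assignment becomes unbalanced first:
\begin{align*}
E_1&=E_0^c\cap\{\tau(\mathbf W)<\infty,\ \tau(\mathbf W)\le\tau(\mathbf W^*)\},\\
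E_2&=E_0^c\cap\{\tau(\mathbf W^*)<\tau(\mathbf W)\}.
\end{align*}
On $E_0^c$, every step up to and including $\min(\tau(\mathbf W),\tau(\mathbf W^*))$ is open, because $|d_i|\le b_{L_i}/2$ at those steps.

Draw the algorithm's fresh coins in advance, one for each slot. On $E_2$ this vector of coins has $\psi>1/4$. Hence $\Prob(E_2\mid O_1,\dots,O_n)\le\alpha$ on $\Gamma$. In the reverse description of Lemma~\ref{lem:exact}(a), $E_1$ likewise implies $\psi(\widetilde{\mathbf W})>1/4$. Hence $\Prob(E_1\mid\Lambda,\mathbf W^*)\le\alpha$ on $\Gamma$. By Lemma~\ref{lem:exact}(b), also $\Prob(E_1\mid S)\le\alpha$ on $\Gamma$. Here $\Gamma$ is determined by $S$, as well as by $O_1,\dots,O_n$.

Define a cutoff $\chi$ and a weight $\Theta\in[0,1]$ by
\[
\chi=\min\{1,(2-4\psi)_+\},\qquad
\Theta=\one_{E_0^c}\,\one_{\{\psi(\mathbf W)\le1/4\}}\,\chi(\mathbf W^*).
\]
Then $\Theta=1$ outside $E_0\cup E_1\cup E_2$. In Cauchy--Schwarz we attach $E_0\cup E_1$ to $Z$ and $E_2$ to $F$:
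\begin{align}
\E\big[|FZ(S)|\one_\Gamma(1-\Theta)\big]
&\le\|Z(S)\one_{\Gamma\cap(E_0\cup E_1)}\|+\|F\one_{\Gamma\cap E_2}\|\notag\\
&\le\sqrt{2\alpha}+\sqrt\alpha\le4qe^{-\kappa/2}.\label{eq:step2}
\end{align}

\medskip\noindent\emph{Step 3: summation by parts.}
The projection $I-A_L^{\otimes s}$ is the sum over $i$ of the mutually orthogonal projections $A_L^{\otimes(i-1)}\otimes\Pi_L\otimes I^{\otimes(s-i)}$. It fixes $Z$, so
\[
Z=\sum_{i=1}^sh(W_i)\,a_i(L_i,O_{-i}),\qquad\sum_i\|a_i\|^2=1,
\]
where $O_{-i}$ denotes the other $s-1$ arguments.

Fix $O_1,\dots,O_n$. Let $\bar a_i(\mathbf w_{-i})$ be the average of $a_i(L_i,\cdot)$ when the slots $j\ne i$ are filled uniformly with distinct units of types $(L_j,w_j)$. Set it to zero if there are too few units. Given all strata and original assignments, each such filling consists of independent units with laws $P(\cdot\mid L_j,w_j)$. Jensen's inequality therefore gives
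\begin{equation}
\E\sum_i\E_\beta\,\bar a_i^2\le\sum_i\|a_i\|^2=1.\label{eq:abar}
\end{equation}

Now suppose that $\Gamma$ and $E_0^c$ hold and $\psi(\mathbf W)\le1/4$. If $\chi(\mathbf w)>0$, then $\psi(\mathbf w)<1/2$, and every step along the path $\mathbf W^*=\mathbf w$ is open. That path has conditional probability $\beta(\mathbf w)$. Moreover, a uniform filling of all slots restricts to a uniform filling of the slots other than $i$, whatever the value of $w_i$. Thus
\begin{align*}
\E[Z(S)\chi(\mathbf W^*)\mid O_1,\dots,O_n]
&=\sum_i\E_\beta\big[\chi(\mathbf w)h(w_i)\bar a_i(\mathbf w_{-i})\big]\\
&=\sum_i\E_\beta[\partial_i\chi\cdot\bar a_i],
\end{align*}
where $\partial_i\chi=\sqrt{\gamma(1-\gamma)}\,(\chi|_{w_i=1}-\chi|_{w_i=0})$.

The difference in $\partial_i\chi$ is at most $4/b_{L_i}$ in absolute value. It vanishes unless one of the two values of $w_i$ gives $\psi>1/4$, and each value has probability at least $\gamma(1-\gamma)$. By \eqref{eq:tube},
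\[
\sum_i\E_\beta(\partial_i\chi)^2\le\alpha\sum_\ell\frac{64p_\ell s}{b_\ell^2}\le\frac{2q\alpha}\kappa\le2q\alpha .
\]
Cauchy--Schwarz and \eqref{eq:abar} now give
\begin{equation}
\big|\E[FZ(S)\one_\Gamma\Theta]\big|\le\sqrt{2q\alpha}=2qe^{-\kappa/2}.\label{eq:step3}
\end{equation}
Adding \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} completes the proof.
\end{proof}

We will use the theorem in the following form. For every $V\in L^2(P^s)$,
\begin{equation}
\|KV\|^2\le\|A_L^{\otimes s}V\|^2+2\varepsilon\|V\|^2.\label{eq:KV}
\end{equation}
This is trivial if $\varepsilon>1$. Otherwise let $x=\|A_L^{\otimes s}V\|$ and $y=\|V-A_L^{\otimes s}V\|$. Then $\|KV\|^2\le(x+\varepsilon y)^2\le x^2+2\varepsilon(x^2+y^2)$.

Suppose $L$ is the whole covariate, and take $s=m$. There are two consequences.
\begin{itemize}
\item Every metric satisfies $\Var KM\le\Var M^*+2\varepsilon\Var M$. For fixed strata, $\varepsilon\to0$ as soon as $r/\sqrt n\to\infty$. This is uniform over all response distributions, including those of Proposition~\ref{prop:nospare}.
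\item Every adjustment $M'$ satisfies $\|KM-KM'\|\le\varepsilon\|M-M'\|$, and $KM'$ is a conditional expectation of a copy of $M'$. So for every convex $1$-Lipschitz loss, the risk of $KM$ is at most that of $M'$ plus $\varepsilon\|M-M'\|$.
\end{itemize}

\section{Generalization}
For a general covariate, the strata are a model and discard some information. We measure the loss by
\begin{equation}
\delta=\sup\{\|A_Lu-Au\|:\ u\in H,\ \|u\|=1\}.\label{eq:delta}
\end{equation}
Thus $\delta^2$ is the largest relative excess variance that comes from using $L$ instead of $X$ to adjust an \emph{additive} metric $\sum_iu(W_i,Y_i)$.

In a part of degree $k$ this error is made $k$ times, and $k$ can be as large as $m$. We offset it by subsampling. For $s\ge m$, let $TM$ be the average of $M$ over all $m$-subsets of $s$ units. The operator $T$ multiplies the variance of the part of degree $k$ by
\begin{equation}
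\binom mk\Big/\binom sk\le(m/s)^k.\label{eq:damp}
\end{equation}

\begin{lemma}\label{lem:thin}
Let $\widehat A$ be a bounded operator on $L^2(P)$ such that $\widehat A1=1$ and $u-\widehat Au$ is always in the range of $\Pi$. Define $\delta$ by \eqref{eq:delta} with $\widehat A$ in place of $A_L$. For $s>m$, put $t=\delta^2m/(s-m)$. Then every metric satisfies
\[
\Var(T\widehat A^{\otimes m}M)\le\Var M^*+t\Var M .
\]
\end{lemma}
\begin{proof}
We need the lemma only for contractions $\widehat A$, for which it is trivial when $t>1$, and we restrict the statement to that case. So assume $t\le1$.

Let $B$ and $\widehat B$ be the positive operators on $H$ with quadratic forms $\|Au\|^2$ and $\|\widehat Au\|^2$. The difference $\widehat Au-Au$ lies in the range of $\Pi$, so it is orthogonal to $Au$. Hence $\widehat B\preceq B+\delta^2I$. With $\rho=m/s$, this reads
\[
\rho\widehat B\preceq\rho B+(1-\rho)tI .
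\]
For any $x_1,\dots,x_k\in[0,1]$,
\[
\prod_i\big(\rho x_i+(1-\rho)t\big)\le\prod_i\max(x_i,t)\le\prod_ix_i+t .
\]
Tensor powers preserve the order of positive operators, and $0\preceq B\preceq I$. The spectral theorem therefore gives $(\rho\widehat B)^{\otimes k}\preceq B^{\otimes k}+tI$ for every $k$. Since $\widehat A$ fixes constants and preserves means, \eqref{eq:damp} and Theorem~\ref{thm:oracle} yield
\[
\Var(T\widehat A^{\otimes m}M)\le\sum_k\binom mk\big\langle f_k,(\rho\widehat B)^{\otimes k}f_k\big\rangle\le\Var M^*+t\Var M.\qedhere
\]
\end{proof}

\subsection{Algorithm: arbitrary metrics}
Choose strata $L$ and sizes $m<s<n$, with $r=n-s\le n/4$.
\begin{enumerate}
\item Draw a replay of $s$ units.
\item Keep $m$ of them at random and evaluate the unadjusted metric $M$.
\item Repeat $N$ times, independently given the data. Report the average $\Mbar$.
\end{enumerate}
Each repetition takes $O(n+q)$ operations and one evaluation of $M$.

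\begin{theorem}\label{thm:main}
For every population, every choice of strata and every metric $M$, we have $\E\Mbar=\E M$, and $\E\phi(\Mbar)\le\E\phi(M)$ for every convex $\phi$. Moreover, with $\varepsilon$ and $\delta$ from \eqref{eq:eps} and \eqref{eq:delta},
\begin{equation}
\Var\Mbar\le\Var M^*+\Big(\frac{m\,\delta^2}{s-m}+2\varepsilon+\frac1N\Big)\Var M.\label{eq:main}
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:exact}(c), each of the $N$ values has exactly the law of $M$. This and Jensen's inequality give the first two claims. For the last, assume $\E M=0$. Given $D$, the values are iid with mean $KTM$, so
\[
\Var\Mbar\le\|KTM\|^2+\Var M/N .
\]
Because $A_L1=1$, we have $A_L^{\otimes s}TM=TA_L^{\otimes m}M$. Apply \eqref{eq:KV} to $V=TM$, and then Lemma~\ref{lem:thin} to the contraction $\widehat A=A_L$.
\end{proof}

\subsection{When a universal method exists}
Call the population \textbf{compact} if the restriction of $\Pi$ to $H$ is a compact operator. By \eqref{eq:Pi}, this holds if both maps $u\mapsto\E[u(Y(w))\mid X]$ are compact. It is enough that $X$ or $Y$ take finitely many values. It is also enough that each pair $(X,Y(w))$ have a square-integrable density with respect to the product of its marginals, since the maps are then Hilbert--Schmidt.

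A \emph{selection scheme} is a randomized rule that picks one or more $m$-subsets of the $n$ units, each of which has law $P^m$ when listed in random order. It reports the average $\Mbar$ of the metric over these subsets. The rule may use all the data and may know $P$, but the same rule must serve every metric. Its \emph{regret} is
\[
\sup_{M:\ \Var M>0}\frac{\Var\Mbar-\Var M^*}{\Var M}.
\]

\begin{theorem}\label{thm:iff}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\eta\in(0,1/2)$ and let $m=\lfloor(1-\eta)n\rfloor$. There is a sequence of selection schemes, not depending on the population, whose regret is at most $o(1)$ for every compact population.
\item[(b)] If the population is not compact, there is $c>0$ such that every selection scheme, for all $m\le n$, has regret at least $c-(1-m/n)$.
\end{enumerate}
Thus vanishing regret is possible with an arbitrarily small fraction of spare units if and only if the population is compact.
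\end{theorem}
\begin{proof}
(a) Take increasing finite partitions of the covariate space that generate its $\sigma$-field, the $n$th having at most $n^{1/4}$ cells. Let $L_n$ be the cell containing $X$, replaced with probability $n^{-1/4}$ by a uniformly chosen cell. Regard the independent noise used here as an extra covariate. It does not change $M^*$, and it ensures $p_{\min}\ge n^{-1/2}$.

Run the algorithm with $r=\lfloor\eta n/2\rfloor$ and $N=n$. Then $\varepsilon\to0$ and $m/(s-m)\le2/\eta$. It remains to show that $\delta\to0$.

Write $\Pi u=h(W)a_u(X)$. Then $\delta=\sup_u\|a_u-\E[a_u\mid L_n]\|$. If $a(X)$ is a step function on one of the partitions, then for large $n$ it agrees with a function of $L_n$, with the same bound, except with probability $n^{-1/4}$. So $\|a-\E[a\mid L_n]\|\to0$. By density, this holds for every square-integrable $a(X)$. Contractions that converge pointwise converge uniformly on relatively compact sets, and $\{a_u:u\in H,\|u\|=1\}$ is such a set.

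(b) Since the operator is not compact, there are $c>0$ and an orthonormal sequence $u_j\in H$ with $\|\Pi u_j\|^2\ge c$. The metric $M_j=\sum_{i\le m}u_j(O_i)$ has variance $m$, and $\Var M_j^*\le(1-c)m$.

Let $\omega_i\in[0,1]$ be the expected fraction of the selected subsets that contain unit $i$, given $O_1,\dots,O_n$. Then
\[
\Var\Mbar_j\ge\E\Big(\sum_{i=1}^n\omega_iu_j(O_i)\Big)^2 .
\]
For $i\ne k$, the variables $u_j(O_i)u_j(O_k)$ are orthonormal as $j$ varies. By Bessel's inequality, each cross term tends to zero as $j\to\infty$.

Put $\bar\omega_i(o)=\E[\omega_i\mid O_i=o]$. Since each subset has law $P^m$, we have $\sum_i\bar\omega_i=m$ almost everywhere. The diagonal terms therefore sum to at least
\[
\E\Big[u_j(O)^2\sum_i\bar\omega_i(O)^2\Big]\ge m^2/n .
\]
Hence $\liminf_j(\Var\Mbar_j-\Var M_j^*)/m\ge m/n-1+c$.
\end{proof}

The same weights show that the $\sqrt n$ scale of the reserve cannot be improved. For bounded $u\in H$, the sum $\sum_i\omega_iu(O_i)$ differs from $\sum_{i\le n}u(O_i)$ by at most $(n-m)\sup|u|$. With $o(\sqrt n)$ spare units, no selection scheme removes a fixed fraction of the variance of this metric.

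\subsection{Ensembles of strata}
A single stratification needs many cells when many covariates matter. But a replay is itself a valid experiment, so it can be replayed with different strata.

Take stratifications $L^1,\dots,L^J$, and let $n=s+Jr$ with $r\le s/4$. Replay with $L^J$, then with $L^{J-1}$, and so on, giving up $r$ units each time. Keep $m$ of the last $s$ units and evaluate $M$. Let $\Mbar$ be the average of $N$ independent runs.

Put $\widehat A=A_{L^J}\cdots A_{L^1}$. This operator gives the residual after $J$ rounds of least-squares boosting, where the leaves of tree $j$ are the strata $L^j$. Define $\delta$ and $t$ from $\widehat A$ as in Lemma~\ref{lem:thin}. Let $\varepsilon$ be the largest value of \eqref{eq:eps} over the $J$ stratifications.

\begin{theorem}\label{thm:boost}
For every metric, $\E\Mbar=\E M$. For every integer $k\ge1$,
\begin{align*}
\sd\Mbar\le{}&\sqrt{\Var M^*+t\Var M}\\
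&+\Big(J\sqrt{2\varepsilon+kr/s}+(m/s)^{k/2}+N^{-1/2}\Big)\sd M .
\end{align*}
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:exact}(c). For the second, consider one pass from $s'+r$ units to $s'\ge s$ units, with strata $L$. Let $T'$ denote averaging over $s'$-subsets, and let $V$ be a symmetric statistic of $s'$ units with degree at most $k$.

By Lemma~\ref{lem:exact}, $KV$ and $T'V$ have the same mean under every law with bounded density for which $W$ is a $\gamma$-coin independent of $L$. Apply Lemma~\ref{lem:null} with covariate $L$ and response $(X,Y)$. It gives
\[
A_L^{\otimes(s'+r)}KV=T'A_L^{\otimes s'}V .
\]
On degree $i\le k$, the operator $T'$ multiplies squared norms by $\binom{s'}i/\binom{s'+r}i\ge1-kr/s$. Pythagoras' theorem and \eqref{eq:KV} now give
\begin{align}
\|KV-T'A_L^{\otimes s'}V\|^2&=\|KV\|^2-\|T'A_L^{\otimes s'}V\|^2\notag\\
&\le(2\varepsilon+kr/s)\|V\|^2.\label{eq:pass}
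\end{align}

Normalize $\E M=0$ and $\|M\|=1$. Let $K_j$ be the operator of the pass that uses $L^j$, so that $\sd\Mbar\le\|K_J\cdots K_1TM\|+N^{-1/2}$. Let $V_0$ be the part of $TM$ with degree at most $k$. By \eqref{eq:damp}, $\|TM-V_0\|\le(m/s)^{k/2}$.

Obtain $V_j$ from $V_{j-1}$ by applying $A_{L^j}$ to every argument and then applying $T'$. Each $V_j$ has degree at most $k$ and norm at most one. Since the $K_j$ are contractions, \eqref{eq:pass} gives
\[
\|K_J\cdots K_1V_0-V_J\|\le J\sqrt{2\varepsilon+kr/s}.
\]
Finally, $V_J$ comes from $T\widehat A^{\otimes m}M$ by dropping high degrees and averaging over subsets. So $\|V_J\|^2\le\Var M^*+t$, by Lemma~\ref{lem:thin} for the contraction $\widehat A$.
\end{proof}

Suppose the stratum probabilities are bounded below and $m/s$ is bounded away from one. Take $r$ to be a large multiple of $\sqrt{n\log n}$, let $N\to\infty$, and let $k\to\infty$ slowly. The coefficient of $\sd M$ then vanishes whenever $J=o((n/\log n)^{1/4})$.

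For example, let $X$ consist of $J$ independent uniform signs, and let the conditional law of each $Y(w)$ be additive in them. Taking $L^j$ to be the $j$th sign gives $\delta=0$. Every metric is then adjusted optimally in the limit, although $X$ can take far more than $n$ values.

\section{Applications}
Theorem~\ref{thm:main} needs no limit distribution. When there is one, it shows how large the gain is. Let $u=(u_1,\dots,u_p)\in H^p$, and put
\[
U_m=m^{-1/2}\sum_{i\le m}u(O_i),\qquad\Sigma=\Cov u,\qquad\Sigma^*=\Cov(Au).
\]

\begin{proposition}\label{prop:limit}
Let $M=F(U_m)$, where $F$ is continuous $\mathcal N(0,\Sigma)$-almost everywhere and the variables $F(U_m)^2$ are uniformly integrable. Let $\zeta,\zeta'$ be jointly Gaussian and centered, each with covariance $\Sigma$, and with cross-covariance $\Sigma^*$. Then
\[
\Var M^*\longrightarrow\Cov\big(F(\zeta),F(\zeta')\big).
\]
\end{proposition}
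\begin{proof}
Put $v_\lambda=\exp(\mathrm i\lambda^Tu/\sqrt m)$, so that $\exp(\mathrm i\lambda^TU_m)=v_\lambda^{\otimes m}$. We have $\E v_\lambda=1-\lambda^T\Sigma\lambda/(2m)+o(1/m)$, and $\sqrt m(v_\lambda-\E v_\lambda)\to\mathrm i\lambda^Tu$ in $L^2$. Hence
\[
\big(\E[Av_\lambda\,\overline{Av_\nu}]\big)^m\longrightarrow
\exp\big(-\tfrac12\lambda^T\Sigma\lambda-\tfrac12\nu^T\Sigma\nu+\lambda^T\Sigma^*\nu\big).
\]
The limit is $\E\exp(\mathrm i\lambda^T\zeta-\mathrm i\nu^T\zeta')$. This proves the claim for trigonometric polynomials $F_0$, which are dense in $L^2(\mathcal N(0,\Sigma))$. By the Central Limit Theorem and uniform integrability, $\E(F-F_0)^2(U_m)\to\E(F-F_0)^2(\zeta)$. Since $A^{\otimes m}$ is a contraction, the claim follows for $F$.
\end{proof}

Take a standardized scalar effect $U_m$, and let $R^2=\|\Pi u\|^2$. For comparison, the best correction of the additive form $\sum_ih(W_i)a(X_i)$ removes variance $m\|\Pi f_1\|^2$. The same approximation shows $\sqrt m f_1\to u\,\E[\zeta F(\zeta)]$ in $L^2$, so this quantity tends to $R^2(\E[\zeta F(\zeta)])^2$. The limiting fractions of variance that remain are as follows.
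\begin{center}
\begin{tabular}{llll}
Metric & $F(z)$ & Additive correction & Optimum\\\hline
Smooth effect & $z$ & $1-R^2$ & $1-R^2$\\
Squared effect, at zero & $z^2$ & $1$ & $(1-R^2)^2$\\
Decision, at its threshold & $\one_{\{z>0\}}$ & $1-\frac2\pi R^2$ & $\frac2\pi\arcsin(1-R^2)$
\end{tabular}
\end{center}
The first row is the Delta Method case. At $R^2=1/2$, the second row compares $1$ with $0.25$, and the third compares $0.68$ with $0.33$. One could instead substitute an adjusted mean inside $F$. For nonlinear $F$ this generally changes the expectation at leading order, whereas $\Mbar$ preserves it exactly.

\section{Practical considerations}
\subsection{Modeling}
Any model may supply the strata, for instance by binning its predictions. It should be fitted on earlier data, or on a fold that is left out of the replays. Theorem~\ref{thm:main} then applies conditionally on the fit. The conditional mean does not depend on the fit, so the variance bound can simply be averaged.

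For a finite response, $\delta$ is controlled by ordinary prediction error. Let $\mu_w(y\mid x)$ be the conditional probabilities of $Y(w)$, and let $\widehat\mu_w(y\mid L)$ be any predictions that are constant on strata. Put
\[
\mathcal E_w=\sum_y\frac{\E\big(\widehat\mu_w(y\mid L)-\mu_w(y\mid X)\big)^2}{\Prob(Y(w)=y)},
\]
summing over values of positive probability. Cauchy--Schwarz applied to \eqref{eq:Pi} gives
\[
\delta^2\le(1-\gamma)\,\mathcal E_1+\gamma\,\mathcal E_0 .
\]
The smaller arm gets the larger weight. The reversal stressed by \citet{nk} thus appears in the guarantee for every metric.

\subsection{Cost and scope}
\begin{itemize}
\item All comparisons are with the $m$-unit metric and its oracle adjustment, while the algorithm consumes $n$ units. For a smooth metric this allows a variance up to about $n/m$ times that of the $n$-unit oracle. Proposition~\ref{prop:nospare} shows that some spare units are unavoidable for a guarantee over all metrics.
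\item The bounds extend to metrics with values in a separable Hilbert space, by summing over coordinates. One set of replays serves a whole dashboard.
\item The results assume independent assignment and concern point estimates. The spread among replays is not a standard error for $\Mbar$. The constants in \eqref{eq:eps} are conservative.
\end{itemize}

\section{Comparison with other methods}
For additive metrics, $A$ is the augmentation of \citet{robins94}. Linear versions include CUPED \citep{cuped} and the estimator of \citet{lin}, and \citet{jinba} use flexible models for means and ratios. \citet{hosseini} and \citet{nk} treat smooth functions of means, with guarantees that are asymptotic once the metric is nonlinear. \citet{kelley} study higher-order terms for regression adjustment of the average effect.

The closest work beyond means concerns U-statistics. \citet{schisterman} and \citet{chenli} give first-order adjustments. \citet{kim} study the related semi-supervised problem, and also cover degenerate kernels of order two. The higher-order influence functions of \citet{robins08} apply projection arguments to kernels of higher order. These constructions are tailored to a given kernel or functional. We know of no earlier method that approaches the exact minimum variance uniformly over all statistics, or of an earlier criterion for when this is possible.

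Theorem~\ref{thm:oracle} is an explicit instance of the theory of locally best unbiased estimators \citep{barankin,stein}. Lemma~\ref{lem:null} is a Hilbert space counterpart of the leave-one-out representation of unbiased estimators in \citet{spiess}. The absence of a uniformly best unbiased estimator is familiar from survey sampling \citep{godambe}. In a model with a complete sufficient statistic, conditioning on that statistic annihilates every unbiased estimator of zero \citep{ls}. Theorem~\ref{thm:kill} shows that a stratified experiment recovers this property, up to an exponentially small error, once it has spare units.

The algorithm also has relatives. For a difference of means it behaves like post-stratification \citep{miratrix}. The causal bootstrap of \citet{imbensmenzel} redraws assignments on imputed potential outcomes, for the purpose of asymptotic inference. A replay uses only observed units and has the exact law of an experiment. The damping of high degrees in \eqref{eq:damp} is known from the theory of U-statistics and of bagging \citep{buja}, and compactness of conditional expectations is an assumption used by \citet{ace}. The new steps here are the coupling of old and new assignments, the operator bound of Theorem~\ref{thm:kill}, and the passage from additive metrics to all metrics in Theorems~\ref{thm:main}--\ref{thm:boost}.

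\end{document}
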